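# Root-n Spatial Modal Regression for Correlated Linear Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local linear modal regression with $d$ covariates converges at the rate $n^{-2/(d+7)}$, both for independent data and for mixing random fields. We show that spatial correlation can be used to do much better. Suppose that the response and the covariates jointly form an invertible linear random field in which no linear combination of the variables is spatially uncorrelated. Under moment, smoothness and summability conditions and a well-separated mode, the minimax rate for the nonparametric modal regression function is $n^{-1/2}$ in every dimension. The matrix filter and the innovation law are unknown, and the filter need not be causal or even identifiable. Independent draws from the same marginal distributions allow only a polynomially slower rate. The proof rests on a self-improving form of the Darmois–Skitovich theorem. For nearest-neighbor spatial autoregressions, we also obtain the minimax rate uniformly as the correlation vanishes, which describes the whole passage from $n^{-2/(d+7)}$ to $n^{-1/2}$.

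*Key words and phrases:* Blind deconvolution, Linear random field, Minimax rate, Modal regression, Spatial autoregression.

## 1. Introduction

Modal regression describes the most likely response at each value of the covariates, which is a useful summary for skewed or multimodal data; see Yao and Li (2014) and Chen et al. (2016). Its drawback is slow convergence. Locating a mode requires a derivative of a density, so one has to smooth in the response as well as in the covariates.

Conditional modes of random fields were studied by Dabo-Niang et al. (2014) and by Wang and Yao (in press). The latter obtain the rate $n^{-2/(d+7)}$ for a local linear estimator under spatial mixing, exactly as for independent data. They regard the slow rate as the cost of targeting the mode, and they introduce additive models to limit the effect of $d$. In this literature, dependence is something that an estimator must withstand. We ask whether it can be exploited.

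Let $Z_i=(X_i,Y_i)\in\mathbb R^p$, $i\in\mathbb Z^N$, be a stationary field, where $p=d+1$. If $f$ is the density of $Z_i$, the *spatial modal regression function* is

$$m(x)=\mathrm{Mode}(Y_i\mid X_i=x)=\arg\max_y f(x,y).\tag{1.1}$$

We work with linear fields, which Wang and Yao give as an example for their mixing condition:

$$Z_i=\mu+\sum_{j\in\mathbb Z^N}A_j\xi_{i-j}.\tag{1.2}$$

Here the $A_j$ are unknown $p\times p$ matrices, and the $\xi_i$ are independent and identically distributed (i.i.d.) vectors of unknown law. Under conditions C1–C4 below, we estimate $m$ at the optimal rate $n^{-1/2}$, uniformly in $x$ and over the model. Thus the exponent suffers neither from the mode nor from the dimension. We prove that this is impossible with $n$ independent draws from $f$. For spatial autoregressions, we also determine how much correlation is needed. With a common coefficient $\rho$ and smoothness corresponding to three derivatives, the minimax rate is

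$$\min\{n^{-2/(d+7)},\ (n|\rho|^{d+3})^{-1/2}\}.$$

The idea that the density of a sum of independent terms can be estimated at the root-$n$ rate is due to Frees (1994). It was developed for moving averages by Saavedra and Cao (1999) and Schick and Wefelmeyer (2004), and for regression responses by Schick and Wefelmeyer (2013), among others. The closest result is that of Schick and Wefelmeyer (2007), who treat univariate causal invertible linear processes. They recover the innovations by regressing on the past and then form a convolution.

A spatial field has no past, and its covariances determine the filter only up to an all-pass factor. That factor can be estimated when the innovations are non-Gaussian (Lii and Rosenblatt, 1982), but the accuracy deteriorates as they approach normality in some direction. Our main contribution is to show that identification is unnecessary. Two linear representations that fit the data equally well may have very different filters, yet their marginal densities must agree, together with their gradients, to the order $n^{-1/2}$. The mechanism is that of the Darmois–Skitovich theorem (Kagan et al., 1973): the representations can differ essentially only in Gaussian directions. Stability versions of such characterizations measure closeness to normality; see Mahvari and Kramer (2023) and the references there. We need a bound of a different kind, which is linear in the error of independence and also decays with the frequency.

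Section 2 gives the model, the estimators and the theorems. Section 3 contains examples, and Section 4 concludes. All proofs are in the Supplementary Material at the end.

## 2. Modal Regression for Linear Random Fields

### 2.1 Model Framework

The field (1.2) is observed on a rectangle $I_n\subset\mathbb Z^N$ with $n$ sites, whose side lengths have bounded ratios. Let $I_n'$ consist of the sites whose distance from the complement of $I_n$ exceeds a quarter of the shortest side. We write $|\cdot|$ for the maximum norm of a site, the Euclidean norm of a vector and the operator norm of a matrix.

A model $\theta$ consists of $\mu$, the filter $(A_j)$ and the law of $\xi_0$, whose characteristic function is denoted by $\phi$. The coordinates of $\xi_0$ may depend on each other nonlinearly, and no parametric form is imposed on $m$.

Put $\nu=3N+2$ and $w_j=(1+|j|)^\nu$. Let $\mathbb B$ be the space of $\mathbb R^p$-valued arrays $u=(u_j)$ with finite norm $\|u\|=\sum_jw_j|u_j|$, and write $Z(u)=\sum_ju_j^TZ_j$.

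**Definition 2.1.** The characteristic functional of the field is $\Phi_\theta(u)=\mathbb E_\theta e^{\mathrm iZ(u)}$. The distance between two functionals is

$$\mathfrak d(\Phi,\Psi)=\sup_{u\in\mathbb B}\ \max_{q=0,1,2}\frac{\|\Phi^{(q)}(u)-\Psi^{(q)}(u)\|}{1+\|u\|},$$

where derivatives are normed as multilinear forms on $\mathbb B$.

### 2.2 Minimum Distance Modal Estimation

Define the empirical functional

$$\hat\Phi(u)=\frac1{|I_n'|}\sum_{i\in I_n'}\exp\Big(\mathrm i\sum_{j:\,i+j\in I_n}u_j^TZ_{i+j}\Big).$$

Let $\Theta$ be the class of models satisfying conditions C1–C4 in Subsection 2.3. Choose $\hat\theta\in\Theta$ with

$$\mathfrak d(\hat\Phi,\Phi_{\hat\theta})\le\inf_{\theta\in\Theta}\mathfrak d(\hat\Phi,\Phi_\theta)+1/n,\tag{2.1}$$

and set $\hat f=f_{\hat\theta}$ and $\hat m=m_{\hat\theta}$. Balls of $\mathbb B$ are compact in $\ell^1$, so the family $\{\Phi_\theta\}$ is separable by the Arzelà–Ascoli theorem, and the choice can be made measurably. Fitting by empirical characteristic functions is a classical device; see Knight and Yu (2002) and Chen and Bickel (2005). The estimator uses the constants that define $\Theta$, but it has no bandwidth.

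### 2.3 Asymptotic Properties

Fix $M\ge1$, $b>0$, an integer $k\ge1$ and a compact set $\mathcal X\subset\mathbb R^d$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the model within its class.

**C1** $\mathbb E\xi_0=0$, $\mathbb E|\xi_0|^6\le M$, $|\mu|\le M$, and $|\phi(t)|\le M(1+|t|)^{-b}$ for all $t$.

**C2** $\sum_jw_j|A_j|\le M$, and the filter has a convolution inverse satisfying the same bound.

**C3** For every unit vector $t\in\mathbb R^p$, at least $2k$ lags $j$ satisfy $|A_j^Tt|\ge1/M$. Moreover, $kb>d+6$.

**C4** For all $x\in\mathcal X$ and $y\in\mathbb R$, $|m(x)|\le M$ and $f(x,m(x))-f(x,y)\ge M^{-1}\min\{1,(y-m(x))^2\}$.

**Remark 2.1.** For $k=1$, the first part of C3 follows from spatial correlation alone. Let $a$ be the second largest of the numbers $|A_j^Tt|$. For $l\ne0$,

$$|\mathrm{Cov}(t^TZ_0,t^TZ_l)|\le C\sum_j|A_j^Tt|\,|A_{j+l}^Tt|\le Ca.$$

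Suppose that no $t^TZ$ with $t\neq0$ is spatially uncorrelated. By compactness of the unit sphere, $a$ is then bounded below, and C3 holds for some $M$ when $b>d+6$. Filters with more active lags need less smoothness.

Write $\|f\|_{C^1}=\sup|f|+\sup|\nabla f|$. Our main result is the following.

**Theorem 2.1.** *Under conditions C1–C4, for all large $n$,*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\Big\{\|\hat f-f\|_{C^1}+\sup_{x\in\mathcal X}|\hat m(x)-m(x)|\Big\}\le Cn^{-1/2}.$$

The proof uses two lemmas. The first is an empirical process bound.

**Lemma 2.1.** *Under C1 and C2, $\mathbb E_\theta\,\mathfrak d(\hat\Phi,\Phi_\theta)\le Cn^{-1/2}$.*

This bound cannot be integrated over all frequencies, so it does not by itself control a density at the same rate. The second lemma supplies the missing decay. Put $\langle u,v\rangle=\mathrm{Cov}(Z(u),Z(v))$ and $\|u\|_2=\langle u,u\rangle^{1/2}$, so that $\|u\|_2\le C\|u\|$.

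**Lemma 2.2.** *Assume C1 and C2 with $\mu=0$. Let $P_1,Q_1$ be projections of $\mathbb B$ that are orthogonal for $\langle\cdot,\cdot\rangle$ and satisfy $\|P_1u\|+\|Q_1u\|\le C_0\|u\|_2$. Put $P_2=I-P_1$ and $Q_2=I-Q_1$. Suppose that, for all $u$,*

$$\Phi(u)=\Phi(P_1u)\Phi(P_2u),\qquad\Phi(u)=\Phi(Q_1u)\Phi(Q_2u)+D(u),$$

*where $\|D^{(q)}(u)\|\le\tau(1+\|u\|)$ for $q=0,1,2$. Then there are $c,C$, depending also on $C_0$, such that whenever $L=1+\|v\|$ satisfies $\tau L^5\le c$,*

$$|D(v)|\le C\tau L^4\max_{i=1,2}\max\{|\Phi(P_iv)|,|\Phi(Q_iv)|\}.$$

The two projections need not be close, and nothing is assumed about the distance from normality. The lemma yields a deterministic stability theorem.

**Theorem 2.2.** *For any two models satisfying C1–C3,*

$$\|f_\theta-f_{\theta'}\|_{C^1}\le C\,\mathfrak d(\Phi_\theta,\Phi_{\theta'}).$$

We call $r_n$ a *lower rate* for a class if, for all large $n$, every estimator $\tilde m$ satisfies $\sup_\theta P_\theta(|\tilde m-m(x)|\ge cr_n)\ge c$.

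**Theorem 2.3.** *Let $M$ be large enough and $x\in\mathcal X$.*

*i. For the field observed on $I_n$, $n^{-1/2}$ is a lower rate for $\Theta$.*

*ii. If one observes instead $n$ independent draws from $f_\theta$, then $n^{-1/2+\eta}$ is a lower rate for $\Theta$, for some $\eta=\eta(d,k,b)>0$.*

**Remark 2.2.** Filtering makes $f$ smoother than the innovation law. Part ii shows that this does not explain Theorem 2.1, because the two experiments have the same marginal densities and the same target. The additional information is in the joint behavior of neighboring sites.

### 2.4 Optimal Bandwidths under Weak Correlation

The constant in Theorem 2.1 deteriorates as the correlation vanishes. To describe the transition, consider the spatial autoregression

$$Z_i-\mu=R\{(WZ)_i-\mu\}+\xi_i,\qquad R=\mathrm{diag}(\rho_1,\dots,\rho_p).\tag{2.2}$$

Here $(WZ)_i$ is the average over the $2N$ nearest neighbors, and the unknown coefficients satisfy $|\rho_l|\le\bar\rho$ for a fixed $\bar\rho<1$. They may be zero or depend on $n$. Define $h=h(\rho)$ and $H=\mathrm{diag}(H_1,\dots,H_p)$ by

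$$H_l=\max(h,|\rho_l|),\qquad nh^{2b}=\prod_{l=1}^pH_l,$$

and put

$$r_n(\rho)=\Big(nH_p^3\prod_{l=1}^dH_l\Big)^{-1/2}.\tag{2.3}$$

This is the usual stochastic error of a modal estimator with response bandwidth $H_p$ and covariate bandwidths $H_1,\dots,H_d$. Each $|\rho_l|$ acts as a bandwidth that causes no bias.

The filter is now identified, so an explicit convolution estimator is available. Let $\lambda=N^{-1}\sum_{l=1}^N\cos\omega_l$, with $\omega$ uniform on $[-\pi,\pi]^N$. The correlation between neighbors in coordinate $l$ is

$$\mathbb E\{\lambda(1-\rho_l\lambda)^{-2}\}/\mathbb E(1-\rho_l\lambda)^{-2},\tag{2.4}$$

and $A_0$ is diagonal with entries $\mathbb E(1-\rho_l\lambda)^{-1}\ge1$. Choose $\hat\rho_l\in[-\bar\rho,\bar\rho]$ to bring (2.4) closest to its sample version. With the corresponding $\hat R$ and $\hat A_0$, put

$$\hat U_i=\hat A_0\{Z_i-\hat R(WZ)_i\},\qquad\hat S_i=Z_i-\hat U_i.$$

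Let $\hat\phi_U,\hat\phi_S$ be their empirical characteristic functions over $I_n'$, and let $\hat h$ be $h(\hat\rho)$ rounded down to a power of two. Define $\check m(x)$ as a maximizer over $|y|\le M$ of

$$\check f(z)=(2\pi)^{-p}\int_{|t|\le1/\hat h}e^{-\mathrm it^Tz}\hat\phi_U(t)\hat\phi_S(t)\,dt,\qquad z=(x,y).$$

**Theorem 2.4.** *Let $b\ge d+4$ and $x\in\mathcal X$. Consider the models (2.2) that satisfy C1, C4 and $|\nabla\phi(t)|\le M(1+|t|)^{-b}$.*

*i. Uniformly over these models, $\check m(x)-m(x)=O_p(r_n(\rho))$.*

*ii. If $M$ is large enough, then $r_n(\rho)$ is a lower rate for the subclass with any given $\rho$, with constants that do not depend on $\rho$.*

## 3. Examples

**Example 3.1 (An unidentified filter).** Let $e$ be a unit lag. The fields $\xi_i+\frac12\xi_{i-e}$ and $\xi_i+\frac12\xi_{i+e}$ have the same covariances. For Gaussian innovations they have the same law. Both belong to $\Theta$ when $k=1$ and $M$ is large, so the filter cannot be estimated consistently over $\Theta$. Theorem 2.1 covers these fields and their small admissible perturbations with a single constant.

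**Example 3.2 (A five-point moving average).** On $\mathbb Z^2$, suppose that the coefficients at the origin and its four neighbors are unknown nonsingular matrices and that C2 holds. Then C3 holds with $k=2$ as soon as $b>(d+6)/2$. This includes $b=d+4$, which corresponds to three derivatives.

**Example 3.3 (The transition).** For $b=d+4$, Theorem 2.4 gives the following minimax rates.

| Autoregressive coefficients | Rate |
|---|---|
| All zero | $n^{-2/(d+7)}$ |
| Fixed and nonzero for the response only | $n^{-4/(d+8)}$ |
| All equal to $\rho$ | $\min\{n^{-2/(d+7)},(n\lvert\rho\rvert^{d+3})^{-1/2}\}$ |
| All fixed and nonzero | $n^{-1/2}$ |

With a common coefficient, the rate of Wang and Yao is therefore optimal in this class exactly when $|\rho|=O(n^{-1/(d+7)})$, which is the order of their optimal bandwidth.

## 4. Concluding Remarks

For linear fields satisfying C1–C4, nonparametric modal regression is a root-$n$ problem, although the innovations cannot in general be recovered. The linear structure is imposed jointly on $(X,Y)$, and we make no such claim for general mixing fields. The estimator (2.1) establishes the attainable rate, but we have not given an efficient algorithm for it. The transition (2.3) is proved only for the autoregression (2.2). Its extension to unidentified filters and the construction of confidence bands remain open.

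## Supplementary Material

Condition C1 gives $|\phi(t)|\le1/2$ for $|t|\ge C$. Since $|1-\phi(t)|\le\mathbb E(t^T\xi_0)^2/2$, the covariance matrix of $\xi_0$ is bounded below by $cI$. Also, $\mathbb E|Z(u)|^3\le C\|u\|^3$, so $\Phi$ has three uniformly bounded derivatives. Define $(Tu)_l=\sum_iA_{i-l}^Tu_i$. Then

$$Z(u)-\mathbb EZ(u)=\sum_l(Tu)_l^T\xi_l.$$

By C2 and the inequality $w_{i+j}\le w_iw_j$, both $T$ and $T^{-1}$ have norm at most $M$ on $\mathbb B$.

### S1. Proof of Lemma 2.1

Let $\tilde\Phi$ be defined like $\hat\Phi$ but with the sum over all $j$. Put $\Xi_i=\sum_jw_j^{-1}|Z_{i+j}|$, and let $\Xi_i'$ be the part of this sum with $i+j\notin I_n$. Then $\mathfrak d(\hat\Phi,\tilde\Phi)$ is at most the average of $C\Xi_i'(1+\Xi_i)^2$ over $I_n'$. Its expectation is at most $Cn^{(N-\nu)/N}\le C/n$.

It remains to treat $\tilde\Phi$. Removing the mean and composing with $T^{-1}$ change $\mathfrak d$ by bounded factors, so we may assume $Z=\xi$. Write $\mathbb G$ for the centered average of the translates of a random variable over $I_n'$. By multilinearity,

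$$\max_{q\le2}\|\tilde\Phi^{(q)}(u)-\Phi^{(q)}(u)\|\le\sum_{j,j'}w_j^{-1}w_{j'}^{-1}\sum_\zeta|\mathbb G(\zeta e^{\mathrm i\xi(u)})|,\tag{S.1}$$

where $\zeta$ runs over the products of at most two coordinates of $(\xi_j,\xi_{j'})$, including the empty product.

Fix $\zeta$ and $L\ge2$, and consider $\|u\|\le L$. Let $u^r$ be the restriction of $u$ to $|l|\le r$, with $u^{-1}=0$. Then

$$e^{\mathrm i\xi(u)}=1+\sum_{r\ge0}\Delta_r(u),\qquad\Delta_r(u)=e^{\mathrm i\xi(u^r)}-e^{\mathrm i\xi(u^{r-1})}.$$

With $V_r=\max_{|l|\le r}|\xi_l|$,

$$|\Delta_r(u)|\le\{2L(1+r)^{-\nu}V_r\}^{1/2},\qquad|\Delta_r(u)-\Delta_r(u')|\le2V_r\|u-u'\|.$$

We have $\mathbb E|\zeta|^3\le C$ and $\mathbb EV_r^6\le C(1+r)^N$. Hence the class $\{\zeta\Delta_r(u)\}$ has an envelope of $L_2$ norm at most $F=CL^{1/2}(1+r)^{N/12-\nu/2}$. Its bracketing numbers satisfy

$$N_{[\,]}(\epsilon)\le\{1+CL(1+r)^{N/6}/\epsilon\}^{p(2r+1)^N}.$$

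For $n'$ i.i.d. observations, the expected supremum of the centered sum is at most $C\sqrt{n'}\int_0^F\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$; see van der Vaart and Wellner (1996, Theorems 2.7.11 and 2.14.2).

Put $s=\max(|j|,|j'|)$. The sites split into at most $\{2\max(r,s)+1\}^N$ residue classes on which the translates are i.i.d. By the Cauchy–Schwarz inequality,

$$\mathbb E\sup_{\|u\|\le L}|\mathbb G(\zeta\Delta_r(u))|\le Cn^{-1/2}(1+s)^{N/2}(1+r)^{13N/12-\nu/2}\{L\log(L(2+r))\}^{1/2}.$$

Also $\mathbb E|\mathbb G\zeta|\le Cn^{-1/2}$. Since $\nu=3N+2$, these bounds are summable over $r$, and then over $j,j'$ in (S.1). The total is at most $Cn^{-1/2}(L\log L)^{1/2}$. Dividing by $L$ and summing over $L=2,4,8,\dots$ proves the lemma. ∎

### S2. Proof of Lemma 2.2

The plan is to show that the field is nearly Gaussian along the commutator

$$K=P_1Q_1-Q_1P_1=P_1Q_1P_2-P_2Q_1P_1.$$

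We use the relations

$$P_iQ_j-Q_jP_i=\pm K,\quad P_iK=KP_{3-i},\quad Q_jK=KQ_{3-j},\quad\|Kz\|\le C\|z\|_2.$$

All four projections are bounded on $\mathbb B$. Fix $C_1$ such that all $P_iQ_jv$ and $Q_jP_iv$ lie in the ball $\mathcal Y=\{y:\|y\|\le C_1L\}$.

**Step 1: differential identities.** Put

$$G(u)=e^{\|u\|_2^2/2}\Phi(u),\qquad\sigma(u)=e^{-\|u\|_2^2/2}G'(u),\qquad J(u)=e^{-\|u\|_2^2/2}G''(u).$$

Then $G(0)=1$, $G'(0)=0$ and $G''(0)=0$. By orthogonality,

$$G(u)=G(P_1u)G(P_2u)=G(Q_1u)G(Q_2u)+e^{\|u\|_2^2/2}D(u).\tag{S.2}$$

Let $\Pi$ be any of the four projections. Differentiation in the direction $\Pi a$ gives

$$\sigma(u)[\Pi a]=\Phi(u-\Pi u)\,\sigma(\Pi u)[\Pi a]+O\{\tau(1+\|u\|)^2\|a\|\}.$$

The same identity for $I-\Pi$, at the point $\Pi u$, shows that $\sigma(\Pi u)[a-\Pi a]$ is of the order of the remainder. Therefore

$$|\sigma(u)[\Pi a]|\le|\sigma(\Pi u)[a]|+C\tau(1+\|u\|)^2\|a\|.\tag{S.3}$$

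There is no remainder when $\Pi=P_i$, so

$$\|\sigma(u)\|\le\|\sigma(P_1u)\|+\|\sigma(P_2u)\|.\tag{S.4}$$

Differentiating (S.2) twice gives

$$|J(u)[Q_1a,Q_2a']|\le C\big\{\|\sigma(Q_1u)\|\,\|\sigma(Q_2u)\|+\tau(1+\|u\|)(1+\|u\|_2^2)\big\}\|a\|\,\|a'\|.\tag{S.5}$$

Now let $z=P_iz$ and $u=Kz$. Then

$$u=\pm P_{3-i}Q_1z=\mp P_{3-i}Q_2z.\tag{S.6}$$

Let $B$ be a symmetric bilinear form that vanishes when one argument is in the range of $P_i$. Then $\pm B[a,u]=B[a,Q_1z]$ and $B[Q_1a,z]=0$. Subtracting,

$$\pm B[a,u]=B[Q_2a,Q_1z]-B[Q_1a,Q_2z].\tag{S.7}$$

Because $P_iu=0$, the first factorization in (S.2) shows that $B=J(su)$ has this vanishing property for every $s$. So does $B=(\log G)''(su)$ wherever $G(su)\ne0$.

**Step 2: approximate normality on the range of $K$.** Let $\mathcal Z$ be the smallest set with the following two properties.

- It contains $P_1y$ and $P_2y$ for all $y\in\mathcal Y$.
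- If $z\in\mathcal Z$ and $\|Kz\|_2>1$, it contains the four *descendants* $P_iQ_jz$.

Every element is in the range of $P_1$ or of $P_2$, and satisfies $\|z\|_2\le CL$. Hence $\|Kz\|\le CL$. By (S.6), $\|Q_jz\|_2\ge\|Kz\|_2$ for both $j$, so every descendant $z'$ of $z$ satisfies

$$\|z\|_2^2-\|z'\|_2^2\ge1.\tag{S.8}$$

Three of the descendants contain a factor $P_1$ or $Q_1$, and so have $\|z'\|\le CL$. The fourth is $z'=z-Q_1z-P_1Q_2z$. For it, $\|Q_1z\|_2^2+\|P_1Q_2z\|_2^2=\|z\|_2^2-\|z'\|_2^2$, and (S.8) gives

$$\|z'\|\le\|z\|+C(\|z\|_2^2-\|z'\|_2^2).$$

Telescoping along a chain of descendants shows that $\|z\|\le CL^2$ on $\mathcal Z$.

We claim that, for a sufficiently large constant $C_2$,

$$\|\sigma(sKz)\|\le\kappa:=C_2\tau L^3\qquad(z\in\mathcal Z,\ 0\le s\le1).\tag{S.9}$$

We use induction on $\lfloor\|z\|_2^2\rfloor$. Write $u=Kz$ and take $\|a\|\le1$.

Suppose first that $\|u\|_2\le1$. Then $\Phi(su)$, $\Phi(sQ_1u)$ and $\Phi(sQ_2u)$ are within $1/2$ of one. Near the segment $\{su:0\le s\le1\}$, the function $\chi=\log G$ satisfies

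$$\chi(w)-\chi(Q_1w)-\chi(Q_2w)=\log\Phi(w)-\log\{\Phi(w)-D(w)\}.$$

On the segment, the second derivative of the right side is $O(\tau L)$. Thus $|\chi''(su)[Q_1a',Q_2a'']|\le C\tau L\|a'\|\|a''\|$ for all $a',a''$. By (S.7), $|\chi''(su)[a,u]|\le C\tau L^3$. Integrating from $\chi'(0)=0$ and using $\sigma=\Phi\chi'$ gives (S.9).

Suppose next that $\|u\|_2>1$. Each $P_iQ_ju$ equals $Kz'$ for a descendant $z'$. By (S.8), the induction hypothesis and (S.4), we have $\|\sigma(sQ_ju)\|\le2\kappa$. Then (S.5) and (S.7) yield

$$|J(su)[a,u]|\le C_3(L^2\kappa^2+\tau L^3)(1+s^2\|u\|_2^2),$$

with $C_3$ independent of $C_2$. For $0\le s_0\le1$,

$$\sigma(s_0u)[a]=\int_0^{s_0}e^{-(s_0^2-s^2)\|u\|_2^2/2}J(su)[a,u]\,ds,$$

and

$$\int_0^{s_0}e^{-(s_0^2-s^2)\|u\|_2^2/2}(1+s^2\|u\|_2^2)\,ds=s_0.$$

Hence $\|\sigma(s_0u)\|\le C_3(L^2\kappa^2+\tau L^3)$. This is at most $\kappa$ if $C_2\ge2C_3$ and $\tau L^5\le(2C_2C_3)^{-1}$. The claim follows.

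**Step 3: moving along $Kv$.** Let $y\in\mathcal Y$. Three applications of (S.3) give

$$|\sigma(y)[P_iQ_1P_{3-i}v]|\le|\sigma(P_{3-i}Q_1P_iy)[v]|+C\tau L^3.$$

Since $P_{3-i}Q_1P_iy=KP_i(\pm y)$, (S.9) implies

$$|\sigma(y)[Kv]|\le\delta:=C\tau L^4.$$

Suppose that $y,y'\in\mathcal Y$, $y-y'=\pm Kv$ and $\|y'\|_2\le\|y\|_2$. On the segment between them, the norm $\|\cdot\|_2$ is at most $\|y\|_2$. Integrating $G'$ along it gives

$$|\Phi(y)-e^{-\|y\|_2^2/2}G(y')|\le\delta.\tag{S.10}$$

**Step 4: a common refinement.** Put $y_{ij}=Q_jP_iv$ and $y_{ij}'=P_iQ_jv$. These differ by $\pm Kv$. Let $w_{ij}$ be whichever of the two has the smaller norm $\|\cdot\|_2$, and define

$$\alpha_{ij}=e^{-\|y_{ij}\|_2^2/2}G(w_{ij}),\qquad\beta_{ij}=e^{-\|y_{ij}'\|_2^2/2}G(w_{ij}).$$

These numbers have modulus at most one. Since $\sum\|y_{ij}\|_2^2=\sum\|y_{ij}'\|_2^2=\|v\|_2^2$, we have the exact identity $\prod\alpha_{ij}=\prod\beta_{ij}$. The two factorizations and (S.10) give

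$$\Phi(P_iv)=\alpha_{i1}\alpha_{i2}+O(\delta),\qquad\Phi(Q_jv)=\beta_{1j}\beta_{2j}+O(\delta).$$

Let $\epsilon$ be the maximum in the statement of the lemma. Both $\Phi(P_1v)\Phi(P_2v)$ and $\Phi(Q_1v)\Phi(Q_2v)$ are within $C\delta(\epsilon+\delta)$ of the common product. Thus $|D(v)|\le C\delta\epsilon$ when $\delta\le\epsilon$. When $\delta>\epsilon$, the same bound follows from $|D(v)|\le2\epsilon^2$. ∎

### S3. Proofs of Theorems 2.2 and 2.1

*Proof of Theorem 2.2.* Write $\Phi=\Phi_\theta$, $\Psi=\Phi_{\theta'}$ and $\tau=\mathfrak d(\Phi,\Psi)$. Fix $t\ne0$, and let $v$ equal $t$ at the origin and zero elsewhere. Put $L=1+|t|$ and $\varepsilon=L^{-kb}$. It suffices to show that

$$|\Phi(v)-\Psi(v)|\le C\tau L^4\varepsilon.\tag{S.11}$$

Indeed, Fourier inversion then bounds $\|f_\theta-f_{\theta'}\|_{C^1}$ by $C\tau\int(1+|t|)^{5-kb}dt$, which is finite because $kb>p+5$.

By C1 and C3, $|\Phi(v)|+|\Psi(v)|\le C\varepsilon^2$. First derivatives at zero give $|\mu-\mu'|\le\tau$. Centering both fields therefore multiplies $\tau$ by at most a constant, and changes the left side of (S.11) by at most $C\tau L\varepsilon^2$. So we assume $\mu=\mu'=0$. We may also assume $\tau L^4\le c\varepsilon$ for a small $c$, since otherwise (S.11) is immediate. Then $\tau L^5\le c$.

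Choose $k$ of the $2k$ lags supplied by C3 for the direction $t$, and let $\Lambda$ be the set of their negatives. By C2, $\Lambda$ lies within a bounded distance of the origin. Define $P_1=T^{-1}1_\Lambda T$, where $1_\Lambda$ restricts an array to $\Lambda$, and $P_2=I-P_1$. The projection $P_1$ is orthogonal and satisfies $\|P_1u\|\le C\|u\|_2$. Independence of the innovations gives

$$\Phi(u)=\Phi(P_1u)\Phi(P_2u),\qquad|\Phi(P_iv)|\le C\varepsilon,$$

because each factor at $v$ contains $k$ of the large coefficients. Construct $\tilde Q_1,\tilde Q_2$ in the same way for $\Psi$. They are orthogonal for the covariance form $\langle\cdot,\cdot\rangle'$ of the second model.

Second derivatives at zero give $|\langle u,u'\rangle-\langle u,u'\rangle'|\le\tau\|u\|\|u'\|$. The range of $\tilde Q_1$ has a basis $e_1,\dots,e_{pk}$ that is orthonormal for $\langle\cdot,\cdot\rangle'$, with $\|e_l\|\le C$. Its Gram matrix for $\langle\cdot,\cdot\rangle$ is $\Gamma=I+O(\tau)$. Put

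$$Q_1u=\sum_{l,l'}(\Gamma^{-1})_{ll'}\langle u,e_{l'}\rangle e_l,\qquad Q_2=I-Q_1.$$

Then $Q_1$ is an orthogonal projection for $\langle\cdot,\cdot\rangle$, with $\|Q_1u\|\le C\|u\|_2$ and $\|Q_1u-\tilde Q_1u\|\le C\tau\|u\|$.

As third derivatives are bounded, $\Phi(Q_ju)-\Psi(\tilde Q_ju)$ and its first two derivatives are $O\{\tau(1+\|u\|)\}$. Since $\Psi$ factorizes exactly along $\tilde Q_1,\tilde Q_2$, the hypothesis of Lemma 2.2 holds with $C\tau$ in place of $\tau$. Moreover, $|\Phi(Q_jv)|\le C\varepsilon+C\tau L\le C\varepsilon$. Consequently,

$$|\Phi(v)-\Psi(v)|\le|D(v)|+|\Phi(Q_1v)\Phi(Q_2v)-\Psi(\tilde Q_1v)\Psi(\tilde Q_2v)|\le C\tau L^4\varepsilon.$$

This proves (S.11). ∎

*Proof of Theorem 2.1.* By (2.1), $\mathfrak d(\Phi_{\hat\theta},\Phi_\theta)\le2\mathfrak d(\hat\Phi,\Phi_\theta)+1/n$. Lemma 2.1 and Theorem 2.2 show that $\Delta=\|\hat f-f\|_{C^1}$ has expectation at most $Cn^{-1/2}$. Fix $x\in\mathcal X$ and omit it from the notation. Since $\hat f(\hat m)\ge\hat f(m)$, C4 gives

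$$M^{-1}\min\{1,(\hat m-m)^2\}\le(\hat f-f)(\hat m)-(\hat f-f)(m)\le\Delta\min\{2,|\hat m-m|\}.\tag{S.12}$$

As $|\hat m-m|\le2M$, it follows that $|\hat m-m|\le4M^2\Delta$ for every $x\in\mathcal X$. ∎

### S4. Proof of Theorem 2.4(i)

The derivative of (2.4) is the covariance of $\lambda$ and $2\lambda/(1-\rho_l\lambda)$ under the law tilted by $(1-\rho_l\lambda)^{-2}$. It is bounded below on $[-\bar\rho,\bar\rho]$. The sample moments involved have mean squared error $O(1/n)$, so $\hat\rho-\rho=O_p(n^{-1/2})$ uniformly.

Put $\zeta_i=(Z_i,(WZ)_i)$. Let $\mathcal E$ be the event that $|\hat\rho-\rho|\le B n^{-1/2}$ and that the average of $|\zeta_i|^2$ over $I_n'$ is at most $B$. Its probability is uniformly close to one for large $B$. Constants below may depend on $B$.

We have $n^{-1/(2b-p)}\le h\le n^{-1/(2b)}$, so on $\mathcal E$, $|\hat\rho-\rho|\le h$ for large $n$. The ratio $s^{2b}/\prod_l\max(s,|\hat\rho_l|)$ grows at least as fast as $s^{2b-p}$. Hence, on $\mathcal E$, $\hat h$ takes boundedly many values, all comparable to $h$. It suffices to treat each of these as a deterministic cutoff. Note that

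$$r_n=\frac{h^b}{H_p\det H}=\frac{h^{-b}}{nH_p}\ge\max(n^{-1/2},h^{-b}/n).\tag{S.13}$$

Let $U_i,S_i$ be defined with the true $\rho$. Then $U_i$ is $A_0\xi_i$ plus a constant, and it is independent of $S_i$. Thus $Z_i$ has characteristic function $\phi_U\phi_S$. The filter coefficient of coordinate $l$ at a unit lag is $\rho_l\mathbb E\{\lambda^2/(1-\rho_l\lambda)\}$, whose modulus is at least $|\rho_l|/(4N)$. Therefore

$$|\phi_U(t)|\le C(1+|t|)^{-b},\qquad|\phi_S(t)|\le C(1+|Rt|)^{-b}.$$

Let $\bar\phi_U$ be the empirical characteristic function of the $U_i$. Decompose

$$\hat\phi_U\hat\phi_S-\phi_U\phi_S=\phi_S(\bar\phi_U-\phi_U)+\phi_S(\hat\phi_U-\bar\phi_U)+\phi_U(\hat\phi_S-\phi_S)+(\hat\phi_U-\phi_U)(\hat\phi_S-\phi_S).\tag{S.14}$$

On $\mathcal E$, the difference $\hat U_i-U_i=S_i-\hat S_i$ is a linear function of $\zeta_i$, with coefficients $O(n^{-1/2})$ that do not depend on $i$. By the Efron–Stein inequality, the average of $e^{\mathrm it^TS_i}$ has variance at most $C|t|^2/n$, and the average of $\zeta_ie^{\mathrm it^TU_i}$ has variance at most $C/n$. The mean of the latter is at most $C(|\phi|+|\nabla\phi|)(A_0t)$ in modulus.

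It follows that $\hat\phi_U-\phi_U$ and $\hat\phi_S-\phi_S$ have $L_2$ norm at most $C(1+|t|)n^{-1/2}$ on $\mathcal E$. Using also a second-order Taylor expansion for $\hat\phi_U-\bar\phi_U$, each of the last three terms in (S.14) has $L_1$ norm on $\mathcal E$ at most

$$C\{n^{-1/2}(1+|t|)^{1-b}+n^{-1}(1+|t|)^2\}.$$

Multiply by $|t|$ and integrate over $|t|\le C/h$. The contribution to $\partial_y\check f$ is at most $C(n^{-1/2}+h^{-p-3}/n)$. This is at most $Cr_n$, by (S.13) and $b\ge p+3$.

The first term in (S.14) contributes a centered average of i.i.d. variables. The density of $U_i$ is bounded, and $1+|Rt|\ge c(1+|Ht|)$ for $|t|\le C/h$. By Plancherel's theorem, the variance is at most

$$\frac Cn\int t_p^2(1+|Ht|)^{-2b}dt\le Cr_n^2.$$

On the omitted frequencies $|t|\ge c/h$, we have $|\phi_U\phi_S|\le Ch^b(1+|Ht|)^{-b}$. The bias of $\partial_y\check f$ from this region is therefore at most $Ch^b/(H_p\det H)=Cr_n$. Altogether,

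$$\sup_z\mathbb E\{1_{\mathcal E}|\partial_y\check f(z)-\partial_yf(z)|\}\le Cr_n.$$

The first inequality in (S.12) holds for $\check m$ and $\check f$. Hence $s<|\check m-m|\le2s$ implies

$$\int_{m-2s}^{m+2s}|\partial_y(\check f-f)(x,y)|\,dy\ge cs^2.$$

By Markov's inequality, this occurs together with $\mathcal E$ with probability at most $Cr_n/s$. Summing over $s=2^lB'r_n$, $l\ge0$, gives $P(\mathcal E,|\check m-m|>B'r_n)\le C/B'$. Let $B'\to\infty$ and then $B\to\infty$. ∎

### S5. Proofs of the Lower Bounds

We use Le Cam's two-point method (Tsybakov, 2009, Theorem 2.2). If two models have modes at distance at least $cr_n$, and the total variation distance between their data distributions stays away from one, then $r_n$ is a lower rate. The latter condition holds for $O(n)$ i.i.d. variables whose squared Hellinger or $\chi^2$ distance is $O(1/n)$.

*The base model.* Let $\gamma$ be the density proportional to the convolution of $(\sin y/y)^{10}$ with the standard normal density. Then $\gamma(y)\asymp(1+|y|)^{-10}$ and $|\gamma'|\le C\gamma$. Its Fourier transform is nonnegative and compactly supported. Let $g_0(z)=\prod_l\gamma(z_l)$ be the innovation density, with characteristic function $\phi_0$, and take $\mu=0$.

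For the diagonal filters used below, the marginal density $f_0$ is a product and is at least $c(1+|z|)^{-10p}$. Its last factor has a nonnegative, compactly supported Fourier transform that exceeds $1/2$ on a fixed neighborhood of zero. Fourier inversion then gives

$$f_0(x,0)-f_0(x,y)\ge c\min(1,y^2)\qquad(x\in\mathcal X).$$

Also $\partial_y^2f_0\le-c$ near $y=0$. Consequently, if $f_1-f_0$ and its first two derivatives tend uniformly to zero, then $f_1$ eventually satisfies C4 for large $M$, and

$$|m_1(x)-m_0(x)|\asymp|\partial_yf_1(x,0)|.\tag{S.15}$$

Write $z_0=(x,0)$.

*Proof of Theorem 2.3.* Take $A_{le}=4^{-l}I$ for $0\le l<2k$, where $e$ is a unit lag, and let all other coefficients vanish. Conditions C2 and C3 hold for large $M$.

For part i, shift the last coordinate of $\mu$ by $n^{-1/2}$. This shifts $m$ by $n^{-1/2}$, and it amounts to shifting every innovation by $O(n^{-1/2})$. The data depend on $O(n)$ innovations, and $g_0$ has finite Fisher information. Part i follows.

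For part ii, put $b'=\max(b,p+3)$ and $h=n^{-1/(4kb'-p)}$. Let $\psi$ be real, even and smooth, with compact support not containing zero, and equal to one on $4^{-2k}\le|t|\le1$. Define

$$\phi_1(t)=\phi_0(t)+ch^{b'}e^{\mathrm it^Tw}\psi(ht),$$

where $w$ is bounded and is chosen below. The corresponding perturbation of $g_0$ is $ch^{b'-p}$ times a fixed Schwartz function of $(z-w)/h$, and all its moments vanish. For small $c$ and large $n$, it is at most $g_0/2$ in modulus, and C1 holds.

For small $h$, the supports force all mixed terms in $\prod_l\phi_1(4^{-l}t)$ to vanish. Hence

$$f_1(z)-f_0(z)=c^{2k}h^{2kb'-p}\,\Omega\Big(\frac{z-w\sum_l4^{-l}}h\Big),$$

where $\Omega$ is the nonzero Schwartz function with Fourier transform $\prod_l\psi(4^{-l}t)$. Choose $w$ so that, at $z=z_0$, the argument is a fixed point at which $\partial_y\Omega\ne0$. Then $\chi^2(f_1,f_0)\le Ch^{4kb'-p}=C/n$. By (S.15), the modes differ by at least a constant times

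$$h^{2kb'-p-1}=n^{-1/2}h^{-(p+2)/2}.$$

This proves part ii with $\eta=(p+2)/(8kb'-2p)$. ∎

*Proof of Theorem 2.4(ii).* We first reduce to $O(n)$ innovations. Let $I_n^+$ be the concentric rectangle with three times the side lengths. Innovations outside $I_n^+$ add to each observation a term of mean modulus at most $Ce^{-cn^{1/N}}$.

The matrix mapping $(\xi_i)_{i\in I_n}$ to its contribution to $(Z_i)_{i\in I_n}$ is a principal submatrix of the positive definite operator $(I-RW)^{-1}$. Its eigenvalues are at least $1/2$. Given the innovations outside $I_n$, the added term is thus equivalent to an exponentially small shift of the innovations in $I_n$. For an innovation density $g$, omitting it changes the law of the data in total variation by at most $Cn\|\nabla g\|_{L_1}e^{-cn^{1/N}}$. This tends to zero for the densities used here.

The location shift of the preceding proof now gives the lower rate $n^{-1/2}$. We may therefore assume $r_n\ge C_4n^{-1/2}$, with $C_4$ as large as we wish.

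Put $\Pi_0(t)=\prod_{j\ne0}\phi_0(A_jt)$. The off-center coefficients of coordinate $l$ have absolute sum at most $|\rho_l|/(1-\bar\rho)$. Hence $\Pi_0(t)\ge1-C|Ht|^2\ge1/2$ whenever $|Ht|\le c_0$, for a suitable $c_0$. Take a real, odd, smooth $\psi\not\equiv0$, compactly supported in $0<|t|\le c_0$, with $t_p\psi(t)\ge0$. Define $\phi_1$ by

$$\phi_1(A_0t)=\phi_0(A_0t)+\mathrm i\,c_1h^be^{\mathrm it^Tz_0}\psi(Ht).$$

The perturbation and its gradient are $O(c_1h^b)$ and are supported in $|t|\le C/h$. So the required bounds on $\phi_1$ and $\nabla\phi_1$ hold for small $c_1$ and large $M$.

The perturbation of the density is $c_1h^b\det A_0/\det H$ times a fixed Schwartz function of $H^{-1}(A_0z-z_0)$, and all its moments vanish. Since $h^b/\det H\le h^3$, the resulting $g_1$ is a density for large $n$. It has $\|\nabla g_1\|_{L_1}\le C$ and

$$\chi^2(g_1,g_0)\le Ch^{2b}/\det H=C/n.$$

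With $\Pi_1$ defined like $\Pi_0$, the Fourier transform of $f_1-f_0$ is

$$(\phi_1-\phi_0)(A_0t)\,\Pi_0(t)+\phi_1(A_0t)\{\Pi_1(t)-\Pi_0(t)\}.$$

We have $|\Pi_1-\Pi_0|\le\sum_{j\ne0}|(\phi_1-\phi_0)(A_jt)|\le Cc_1h^b|t|$. The second term therefore contributes at most $Cc_1h^b\le Cc_1n^{-1/2}$ to $\partial_yf_1(z_0)$. The first contributes

$$(2\pi)^{-p}c_1h^b\int t_p\psi(Ht)\Pi_0(t)\,dt\ge c\,c_1r_n,$$

which dominates when $C_4$ is large. Both terms are $O(h^b)$ and are supported in $|t|\le C/h$, so $f_1-f_0$ and its first two derivatives are $O(h^{b-p-2})=o(1)$. Now (S.15) separates the modes by a constant times $r_n$, which completes the proof. ∎

## References

Chen, A. and Bickel, P. J. (2005). Consistent Independent Component Analysis and Prewhitening. *IEEE Transactions on Signal Processing*, 53, 3625–3632.

Chen, Y. C., Genovese, C. R., Tibshirani, R. J., and Wasserman, L. (2016). Nonparametric Modal Regression. *The Annals of Statistics*, 44, 489–514.

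Dabo-Niang, S., Ould-Abdi, S., Ould-Abdi, A., and Diop, A. (2014). Consistency of a Nonparametric Conditional Mode Estimator for Random Fields. *Statistical Methods & Applications*, 23, 1–39.

Frees, E. W. (1994). Estimating Densities of Functions of Observations. *Journal of the American Statistical Association*, 89, 517–525.

Kagan, A. M., Linnik, Y. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Knight, J. L. and Yu, J. (2002). Empirical Characteristic Function in Time Series Estimation. *Econometric Theory*, 18, 691–721.

Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and Estimation of Transfer Function Phase and Coefficients for NonGaussian Linear Processes. *The Annals of Statistics*, 10, 1195–1208.

Mahvari, M. M. and Kramer, G. (2023). Stability of Bernstein's Theorem and Soft Doubling for Vector Gaussian Channels. *IEEE Transactions on Information Theory*, 69, 6231–6250.

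Saavedra, A. and Cao, R. (1999). Rate of Convergence of a Convolution-Type Estimator of the Marginal Density of a MA(1) Process. *Stochastic Processes and their Applications*, 80, 129–155.

Schick, A. and Wefelmeyer, W. (2004). Root n Consistent and Optimal Density Estimators for Moving Average Processes. *Scandinavian Journal of Statistics*, 31, 63–78.

Schick, A. and Wefelmeyer, W. (2007). Uniformly Root-n Consistent Density Estimators for Weakly Dependent Invertible Linear Processes. *The Annals of Statistics*, 35, 815–843.

Schick, A. and Wefelmeyer, W. (2013). Uniform Convergence of Convolution Estimators for the Response Density in Nonparametric Regression. *Bernoulli*, 19, 2250–2276.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, T. and Yao, W. (in press). Nonparametric Spatial Modeling towards the Mode. *Statistica Sinica*, DOI 10.5705/ss.202024.0339.

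Yao, W. and Li, L. (2014). A New Regression Model: Modal Linear Regression. *Scandinavian Journal of Statistics*, 41, 656–671.
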